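# Conditional gradient for penalized learning: a proof without level sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the conditional gradient algorithm COCG, which minimizes a norm-penalized convex loss with Lipschitz gradient over a closed convex cone. Assuming exact oracles and exact solution of the inner problems, we give a short self-contained proof of its accuracy bound $8L_fD^2/(t+1)$, where $D$ bounds the initial level set. The earlier arguments known to us first confine the iterates to that level set. We remove this stage by using the sign of one directional derivative. The same proof replaces $D$ by the norm of an optimal solution, which can be arbitrarily smaller.

## 1 Introduction

We are interested in penalized learning problems

$$\min_{x\in K}\ f(x)+\kappa\|x\|, \tag{1.1}$$

with a smooth convex loss $f$ and a closed convex cone $K$. Conditional gradient algorithms [5, 7] suit such problems when linear forms are cheap to minimize over the unit ball of the norm intersected with $K$. Since $K$ is unbounded, the COCG algorithm of [1] truncates it at a radius $D^+$ supplied by the user. The main result of [1], its Proposition 3.1, says that overestimating this radius does no harm: the error of the $t$-th iterate is at most $8L_fD^2/(t+1)$, where $D\le D^+$ bounds the initial level set.

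The result is stated in [1] without proof. Harchaoui, Juditsky and Nemirovski [6, Theorem 3] prove it with $t+14$ in place of $t+1$. The shortest route we know adapts the argument of Zhang, Yu and Schuurmans [11, 10], which steps towards a rescaled answer of the oracle; see also Temlyakov [9, Lemma 4.1]. Both routes control the length of the step by combining monotonicity of the objective with boundedness of the level set. Recent work on unbounded domains also relies on level sets [2].

Level sets can be avoided for algorithms that minimize over the whole ray through the iterate, because the gradient is then orthogonal to the iterate. This idea underlies the conic descent method of Duchi, Hinder, Naber and Ye [3, 8], and the same orthogonality appears earlier for greedy algorithms [9, Lemma 2.3]. Those arguments do not apply to COCG as they stand. They add a multiple of the oracle's answer to the iterate, and the resulting point generally lies outside the triangle that COCG searches. Our observation is that a one-sided form of the orthogonality holds for COCG, and that it suffices for a step along an edge of the triangle.

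For exact oracles and exact inner minimization, this note makes two contributions:

- We prove Proposition 3.1 of [1], including its bundle version, without localizing the iterates. The rate argument uses neither monotonicity, nor a bounded level set, nor the existence of a minimizer.
- The same lines give the stronger bound $8L_f\|x_*\|^2/(t+14)$, $t\ge2$, whenever (1.1) has a solution $x_*$ with $\|x_*\|\le D^+$.

Section 4 lists what the proof removes from the earlier ones and what it keeps.

## 2 Problem statement

Let $E$ be a Euclidean space, $K\subset E$ a closed convex cone, $\|\cdot\|$ any norm on $E$ with dual norm $\|\cdot\|_*$, and $\kappa\ge0$. The function $f$ is convex and differentiable on $K$, with $\|f'(x)-f'(y)\|_*\le L_f\|x-y\|$ for $x,y\in K$. Nothing is assumed about $f$ outside $K$.

**Penalized learning formulation.** As in [1], we work with pairs $z=[x;r]$ and write (1.1) as

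$$F_*=\min_{z\in K^+}F(z),\qquad F([x;r])=f(x)+\kappa r,\qquad K^+=\{[x;r]:\ x\in K,\ \|x\|\le r\}. \tag{2.1}$$

The gradient of $F$ is $F'(z)=[f'(x);\kappa]$. For $z=[x;r]$ and $w=[y;s]$ in $K^+$ we have

$$0\ \le\ F(w)-F(z)-\langle F'(z),w-z\rangle\ \le\ \tfrac12L_f\|y-x\|^2. \tag{2.2}$$

The left inequality is convexity. For the right one, the middle expression equals $\int_0^1\langle f'(x+\tau(y-x))-f'(x),\,y-x\rangle\,d\tau$, and the integrand is at most $\tau L_f\|y-x\|^2$.

**Minimization oracle.** The algorithm has access to exact values and gradients of $f$, and to the following routine.

**(A)** [Minimization oracle] For each $\eta\in E$, the routine returns a minimizer $x[\eta]$ of $\langle\eta,\cdot\rangle$ over $\{x\in K:\|x\|\le1\}$.

## 3 Conditional gradient algorithm and its accuracy

Fix a radius $D^+\ge0$, and let $Z$ be the compact convex set $\{[x;r]\in K^+: r\le D^+\}$. The algorithm starts at $z_1=0$. Given $z_t=[x_t;r_t]\in Z$, it computes

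$$u_t=x[f'(x_t)],\qquad v_t=D^+[u_t;1],\qquad z_{t+1}\in\mathop{\rm Argmin}_{z\in\mathcal C_t}F(z), \tag{3.1}$$

where $\mathcal C_t$ is any closed convex set such that

$$\{0,z_t,v_t\}\subset\mathcal C_t\subset Z. \tag{3.2}$$

COCG corresponds to the triangle $\mathcal C_t={\rm Conv}\{0,z_t,v_t\}$, which lies in $Z$ because its vertices do.

**Proposition 3.1.** *In the setting of Section 2, the iterates (3.1)–(3.2) satisfy, for every $z=[x;r]\in Z$,*

$$F(z_t)-F(z)\le\frac{8L_f\,r^2}{t+14},\qquad t=2,3,\dots$$

*Proof.* Write $r=\theta D^+$ with $\theta\in[0,1]$, and put $\epsilon_t=F(z_t)-F(z)$ and $g_t=F'(z_t)$. The two minimizations in (3.1) give one inequality each:

$$\langle g_t,z_t\rangle\le0,\qquad\langle g_t,\theta v_t\rangle\le\langle g_t,z\rangle .$$

The first holds because $z_t$ minimizes $F$ on the segment $[0,z_t]$, which lies in $\mathcal C_{t-1}$ (or is a point, if $t=1$). The second holds because $\theta v_t=[ru_t;r]$ has the same last coordinate as $z$, and $\langle f'(x_t),ru_t\rangle\le\langle f'(x_t),x\rangle$ by (A). Convexity and $\theta\le1$ now yield

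$$\epsilon_t\ \le\ \langle g_t,z_t-z\rangle\ \le\ \theta\,\langle g_t,z_t-v_t\rangle. \tag{3.3}$$

For $\gamma\in[0,1]$, the point $z_t+\gamma\theta(v_t-z_t)$ belongs to $\mathcal C_t$. Hence, by (2.2) and (3.3),

$$\epsilon_{t+1}\le(1-\gamma)\epsilon_t+\tfrac12L_f\gamma^2\|ru_t-\theta x_t\|^2. \tag{3.4}$$

Since $x_1=0$, the choice $\gamma=1$ gives $\epsilon_2\le L_fr^2/2$, which is the claim for $t=2$. For every $t$, the norm in (3.4) is at most $r+\theta D^+=2r$. So if $\epsilon_t\le8L_fr^2/n$ with $n=t+14$, the choice $\gamma=2/n$ gives

$$\epsilon_{t+1}\le8L_fr^2\Big(\frac{n-2}{n^2}+\frac1{n^2}\Big)\le\frac{8L_fr^2}{n+1}.\qquad\blacksquare$$

The result of [1] is phrased in terms of a constant $D$, defined by the following assumption.

**(B)** [Upper bound] There is a number $D\le D^+$ such that $r\le D$ for every $[x;r]\in K^+$ with $F([x;r])\le F(0)$.

Under (B) this level set is compact, so (2.1) has an optimal solution $z_*=[x_*;r_*]$.

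**Corollary 3.2** (Proposition 3.1 of [1]). *Under (A) and (B), COCG is a descent algorithm, and*

$$F(z_t)-F_*\le\frac{8L_fD^2}{t+14}\le\frac{8L_fD^2}{t+1},\qquad t=2,3,\dots$$

*Proof.* Since $z_t\in\mathcal C_t$, we have $F(z_{t+1})\le F(z_t)$. Since $F(z_*)\le F(0)$, we have $r_*\le D\le D^+$. Apply Proposition 3.1 to $z=z_*$. $\blacksquare$

**Remarks.** The bundle version of [1], with memory $M$, uses

$$\mathcal C_t=\begin{cases}{\rm Conv}\{0,v_1,\dots,v_t\},&t\le M,\\ {\rm Conv}\{0,z_{t-M+1},\dots,z_t,v_{t-M+1},\dots,v_t\},&t>M.\end{cases}$$

These sets satisfy (3.2). The only point to check is that $z_t\in\mathcal C_t$ for $2\le t\le M$, and this follows from $z_t\in\mathcal C_{t-1}\subset\mathcal C_t$. Both statements therefore hold for the bundle version.

If $x_*$ solves (1.1) and $\|x_*\|\le D^+$, then taking $z=[x_*;\|x_*\|]$ gives, without (B),

$$F(z_t)-F_*\le\frac{8L_f\|x_*\|^2}{t+14},\qquad t=2,3,\dots \tag{3.5}$$

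This can improve on the bounds of [1, 6] by an arbitrarily large factor. Take $K=E=\mathbf R$ with the absolute value, $f(x)=\frac12(x-1)^2$ and $0<\kappa<\frac12$. Then $x_*=1-\kappa$. The feasible point $[1;1/(2\kappa)]$ has objective value $F(0)$, so $D\ge1/(2\kappa)$.

## 4 Comparison with earlier proofs

We recast the two earlier routes for COCG in our notation. Like ours, each compares $z_{t+1}$ with a trial point and has to bound the length of the trial step independently of $D^+$.

**Reduction to a smaller domain.** In the approach of [6], monotonicity and (B) place the trajectory in $\{[x;r]\in K^+:r\le D\}$, a set unknown to the algorithm. A lemma with two cases [6, Lemma 1] shows that $\langle g_t,\cdot\rangle$ attains its minimum over this set at $0$ or at $D[u_t;1]$. Both points lie in the triangle, so COCG does at least as well as a conditional gradient step on the smaller set.

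**Rescaled oracle answer.** In the approach of [11, 10, 9], the trial step goes from $z_t$ towards $r_*[u_t;1]$. This avoids the lemma. However, the step has length $\gamma\|r_*u_t-x_t\|$, so monotonicity and (B) are still needed to bound $\|x_t\|$.

**The present proof.** The trial step goes towards the vertex $v_t$ that the algorithm computes. The iterate then enters (3.4) multiplied by $\theta$. The bound $\|x_t\|\le D^+$, true by construction, is therefore enough, and $D^+$ cancels.

| | Smaller domain | Rescaled answer | This note |
|---|---|---|---|
| Two-case lemma on linear forms | yes | no | no |
| Monotonicity used for the rate | yes | yes | no |
| Level set used to bound the iterates | yes | yes | no |
| Sign of $\langle g_t,z_t\rangle$ used | no | no | yes |
| Bound on the trial step | $2\gamma D$ | $\gamma(r_*+D)$ | $2\gamma r_*$ |

Table 1: Ingredients of the three arguments.

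We keep from the second route the comparison of a rescaled oracle answer with an arbitrary point. The closing induction is the classical one [4, 7]. The second route is already short, and our gain over it lies in the ingredients and the conclusion rather than in the number of lines. An argument about the whole trajectory, resting on a hypothesis of its own, is replaced by a first-order optimality condition at the current point.

That condition uses the exact minimization in (3.1), which is how [1] defines COCG. Theorem 3 of [6] also allows $z_{t+1}$ to be any feasible point at least as good as the minimizer on the triangle. We do not claim (3.5) for that wider class, or for inexact oracles.

## 5 Conclusion

The accuracy guarantee for COCG follows from inequality (3.3) and the usual conditional gradient induction. Assumption (B) serves only to ensure that a solution exists and has norm at most $D$. With exact oracles and exact inner minimization, the guarantee depends on the norm of a solution, for every radius $D^+$ at least that large.

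## References

[1] Anonymous. Conditional gradient algorithms for machine learning. Manuscript.

[2] R. Díaz Millán, T. T. Lu, and J. Ugon. Conditional gradient methods on unbounded feasible regions. arXiv:2607.25594, 2026.

[3] J. C. Duchi, O. Hinder, A. Naber, and Y. Ye. Conic descent and its application to memory-efficient optimization over positive semidefinite matrices. In *NeurIPS*, 2020.

[4] J. C. Dunn and S. Harshbarger. Conditional gradient algorithms with open loop step size rules. *Journal of Mathematical Analysis and Applications*, 62(2):432–444, 1978.

[5] M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 3:95–110, 1956.

[6] Z. Harchaoui, A. Juditsky, and A. Nemirovski. Conditional gradient algorithms for norm-regularized smooth convex optimization. *Mathematical Programming*, 2015. arXiv:1302.2325.

[7] M. Jaggi. Revisiting Frank-Wolfe: Projection-free sparse convex optimization. In *ICML*, 2013.

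[8] B. Li and G. B. Giannakis. Conic descent redux for memory-efficient optimization. arXiv:2308.07343, 2023.

[9] V. N. Temlyakov. Greedy approximation in convex optimization. arXiv:1206.0392, 2012.

[10] Y. Yu, X. Zhang, and D. Schuurmans. Generalized conditional gradient for sparse estimation. *JMLR*, 18:1–46, 2017. arXiv:1410.4828.

[11] X. Zhang, Y. Yu, and D. Schuurmans. Accelerated training for matrix-norm regularization: A boosting approach. In *NIPS*, 2012.
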